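# The price of a larger adequacy radius in stepped-wedge trials

Claude

*Autonomous unpublished manuscript*

## Abstract

The constant-effect analysis of a balanced stepped wedge tolerates little variation of the effect with exposure time. Halkiewicz and Alexeev measured this tolerance by an adequacy radius and showed that a wait-list raises it within one family of designs. We bound what any allocation of clusters can achieve at a given variance, under the Hussey–Hughes model with equal cluster-period sizes and known positive correlation, or with fixed cluster effects.

The main result is a cubic law for linear estimators that remove period effects and are unbiased under a constant effect. With many periods, removing a fraction $z$ of the wedge's learning-curve bias multiplies the variance by at least $1+z^3/2$. A version of the bound holds for every number of periods, and a delayed wedge shows that the constant $1/2$ is best possible. In the many-period limit, the largest relative gain in radius from a small variance increase $\varepsilon$ is asymptotic to $\frac{30}{19}(\varepsilon/4)^{1/3}$, whereas the earlier family gains order $\varepsilon^{1/2}$. In the same limit, the largest radius of the constant-effect analysis at a large variance factor $c$ is asymptotic to $0.403\sqrt c$.

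For every number of periods, we also determine the form of the allocations that minimise the worst-case bias of the constant-effect analysis over effect curves with bounded increments, at a given variance. They consist of a wait-list and one unbroken block of steps whose interior sizes form a non-increasing arithmetic progression.

## 1 Introduction

Stepped-wedge trials are usually analysed with period effects, a cluster effect and one treatment coefficient (Hussey and Hughes, 2007). When the effect changes with time since implementation, this immediate-treatment (IT) analysis can be badly biased for the time-averaged treatment effect (TATE). The exposure-time-indicator (ETI) analysis removes the bias but needs a much larger sample (Kenny et al., 2022, 2026).

Halkiewicz and Alexeev (2026), henceforth HA, asked how much heterogeneity a design can absorb before the IT interval loses its coverage. Their adequacy radius is about $0.12$ for a balanced wedge with fixed cluster effects. They added a wait-list while keeping all steps equal, and proved that the radius increases but stays bounded. They found numerically that front-loaded hybrids do better, and defined a robustness–precision frontier for each fixed design.

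This leaves open how much robustness a given variance can buy when the whole allocation is free. Our results are as follows. All assume equal cluster-period sizes and either known positive exchangeable correlation or fixed cluster effects. Allocation shares are treated as continuous.

1. *Bias reduction obeys a cubic law.* One inequality bounds the variance in every design, for every linear estimator that removes period effects and is unbiased under a constant effect. Its constant is sharp (Theorem 1).
2. *The first gains in radius are much cheaper than in HA's family.* With many periods, a small variance increase $\varepsilon$ buys a gain of order $\varepsilon^{1/3}$ instead of $\varepsilon^{1/2}$. The ordinary IT analysis of a delayed wedge attains the leading constant, and no other design or estimator in the class improves it (Theorem 2).
3. *Large radii are expensive for the IT analysis.* We give a ceiling for every number of periods. With many periods, the variance needed is asymptotically proportional to the square of the radius, and we find the constant (Theorem 3).
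4. *Optimal hybrids have a simple form.* Against effect curves with bounded increments, every IT-optimal allocation has a wait-list and one block of steps. On an explicit range of the frontier, a parallel trial with a longer baseline is optimal (Theorem 4).
5. *The bounds can be tight in small trials.* In HA's five-period example, the best IT radius at the variance of the balanced wedge lies between $0.314$ and $0.321$. The wedge itself has radius $0.133$.

Some of the tools are borrowed. Decomposing a staggered-adoption estimator over pairs of sequences follows Goodman-Bacon (2021). The quadratic dependence of IT precision on the allocation underlies Girling and Hemming (2016) and Xiong et al. (2024). The variance bound uses the duality idea of Elfving (1952). HA proved, for the balanced wedge, that the linear learning curve is the worst curve with bounded increments.

Sections 2 and 3 set up the problem, Sections 4–6 state the results and Section 7 evaluates them. All proofs are in the Appendix.

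## 2 Designs, model and estimands

### 2.1 Designs

There are $G$ clusters and $T\ge3$ periods, and $L=T-1$. We label a sequence by its number $x\in\{0,\dots,L\}$ of treated periods. Sequence $x\ge1$ starts in period $T+1-x$, and sequence $0$ is the wait-list. A design is a probability vector $p=(p_0,\dots,p_L)$ with at least two positive entries. We use four families:

- the balanced wedge $\mathcal W_T$, with $p_x=1/L$ for $x\ge1$;
- HA's hybrid $\mathcal H_T(q)$, with $p_0=q$ and $p_x=(1-q)/L$ for $x\ge1$;
- the *delayed wedge* $\mathcal D_T(q)$, with $p_x=1/L$ for $1\le x\le\lceil(1-q)L\rceil$ and the remainder wait-listed;
- the parallel design $\mathcal P_T^x$ with $T-x$ baseline periods, with $p_0=p_x=1/2$.

The delayed wedge rolls out at the speed of $\mathcal W_T$ but starts later.

HA require $p_L>0$. We allow $p_L=0$, which only strengthens the lower bounds. Our constructions can meet their requirement with arbitrarily small change, because the IT weights and variance are continuous in $p$.

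### 2.2 Model and analyses

For exposure-time effects $\theta\in\mathbb R^L$, write $\theta^{(x)}=(0,\dots,0,\theta_1,\dots,\theta_x)\in\mathbb R^T$. The vector of period means of a cluster in sequence $x$ has expectation $\theta^{(x)}$ plus unrestricted period effects. Its covariance is $V=I+\phi J$, where $J$ is the matrix of ones, and clusters are independent. We take $0<\phi\le\infty$, with $\phi=\infty$ denoting fixed cluster effects. Put

$$
r=\frac1{T+1/\phi},\qquad \ell=rL<1,\qquad h(x)=x(1-rx).
$$

Then $V^{-1}=I-rJ$. For fixed $\phi$, $\ell\to1$ as $T\to\infty$. The target is $\tau=L^{-1}\sum_e\theta_e$.

A linear statistic is *invariant* if its expectation is free of the period effects, and of the cluster effects when they are fixed. Its expectation is then $W^\top\theta$ for a vector $W$ of exposure weights. We call it *calibrated* if also $\sum_eW_e=1$. The IT estimator, the ETI estimator and all estimators on HA's frontier are calibrated. The IT estimator is fitted by generalised least squares (GLS), so it has the smallest variance among them. We write $v$ for $G$ times the variance.

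### 2.3 Measures of robustness

Let $\Gamma^2=L\sum_e(W_e-1/L)^2$. The worst bias over effect curves with root-mean-square (RMS) spread $s$ is $\Gamma s$. HA's adequacy radius is

$$\kappa^*=0.2329/\Gamma .$$

It is the largest spread, relative to the effect detectable with 80% power, at which the nominal 95% interval is guaranteed 90% coverage.

HA also study the class $\Theta_M=\{\theta:|\theta_{e+1}-\theta_e|\le M\}$. For this class we define the *reach*

$$\xi=\sum_e(2e-1)W_e .$$

Uniform weights on exposures $1,\dots,x$ have reach $x$. Under a linear learning curve with slope $b$, the bias for $\tau$ is $-b(L-\xi)/2$. The fixed-effects IT analysis of $\mathcal W_T$ has $\xi=0$, so $\xi/L$ is the fraction of its bias that another design or estimator removes.

## 3 Bias and precision of an arbitrary allocation

Let $X,X'$ be independent draws from $p$, and let $d=|X-X'|$. Define

$$
S=\mathbb E\,h(d),\qquad C=\mathbb E\big[d^2\{1-r(X+X')\}\big].
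$$

**Lemma 1 (Pairs of sequences).** *The IT estimator has $v=2/S$, $\xi=C/S$ and*

$$
W_e=\frac1S\,\mathbb E\Big[\mathbf 1\{e\le d\}-rd\,\mathbf 1\{\min(X,X')<e\le\max(X,X')\}\Big].
$$

For the balanced wedge this gives the variance

$$
v_{\mathcal W}=\frac{12L}{(L^2-1)(2-\ell)},
$$

so $v_{\mathcal W}/(12r)\to1$ as $T\to\infty$. The design $\mathcal P_T^x$ has uniform weights on $1,\dots,x$, with $v=4/h(x)$, $\xi=x$ and $\Gamma^2=L/x-1$.

**Proposition 1 (Learning curves are always the worst case).** *In every design, the IT estimator satisfies*

$$
\sup_{\theta\in\Theta_M}|W^\top\theta-\tau|=\frac M2(L-\xi),\qquad
\Gamma\ge\frac{L-\xi}{\sqrt{(L^2-1)/3}} .
$$

The first identity extends Proposition 3(ii) of HA to all allocations. Minimising the worst-case IT bias over $\Theta_M$ therefore means maximising the reach.

## 4 The cost of removing bias

**Theorem 1 (Cubic law).** *Let $T\ge3$ and $0<\phi\le\infty$.*

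*(i) In every design, every calibrated estimator has $v\ge12r$. If its reach satisfies $r\xi\ge z$ with $0\le z\le1$, then*

$$
v\ \ge\ 12r\Big(1+\frac{z^3}2\Big).\tag{1}
$$

*In particular, if its worst-case bias over $\Theta_M$ is at most $(1-\zeta)ML/2$, where $M>0$ and $0\le\zeta\le1$, then (1) holds with $z=\ell\zeta$.*

*(ii) Fix $\phi$ and $0<q<1$. As $T\to\infty$, the IT estimator in $\mathcal D_T(q)$ has*

$$
\frac{12r}{v}\to1-4q^3+3q^4,\qquad r\xi\to\frac{2q(1-q^2)}{1+2q+3q^2}.
$$

*Letting $q\to0$ shows that the constant $1/2$ in (1) cannot be increased, even for IT estimators and a fixed $\phi$.*

For comparison, the IT analysis of $\mathcal H_T(q)$ has $12r/v\to1-q^2$ and $r\xi\to q/(1+q)$. With many periods, that family pays a relative variance increase of $z^2/(1-2z)$ to remove a fraction $z$ of the bias, and it never removes half.

The difference is substantial at moderate $z$. In the many-period limit, $\mathcal H_T(q)$ removes a quarter of the bias by wait-listing a third of the clusters, at 12.5% more variance. The delayed wedge removes slightly more by wait-listing a fifth, at 2.8% more variance.

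## 5 The largest adequacy radius

### 5.1 Small increases in variance

Let $\gamma_T(\varepsilon)$ be the infimum of $\Gamma$ over all designs and all calibrated estimators with $v\le(1+\varepsilon)v_{\mathcal W}$. It describes the envelope of HA's frontiers over all designs.

**Theorem 2 (Cube-root gain).** *Fix $0<\phi\le\infty$. Both $\liminf_{T\to\infty}\gamma_T(\varepsilon)^2$ and $\limsup_{T\to\infty}\gamma_T(\varepsilon)^2$ equal*

$$
\frac{19}5-12\Big(\frac\varepsilon4\Big)^{1/3}+O(\varepsilon^{1/2})\qquad(\varepsilon\downarrow0).
$$

*The IT analysis of $\mathcal D_T(q)$ with $q=(\varepsilon/4)^{1/3}$ attains this expansion.*

The best radius therefore exceeds the wedge's limiting radius by the factor

$$1+\tfrac{30}{19}(\varepsilon/4)^{1/3}+O(\varepsilon^{1/2}).$$

For the IT analysis of $\mathcal H_T(q)$, HA's closed forms give only $\Gamma^2\to\frac{19}5-\frac{42}5\varepsilon^{1/2}+O(\varepsilon)$.

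### 5.2 Large radii

Let $\gamma_T^{\rm IT}(c)$ be the infimum of $\Gamma$ for the IT estimator over all designs with $v\le c\,v_{\mathcal W}$.

**Theorem 3 (Ceiling for the IT radius).** *Let $0<\phi\le\infty$, and let $v_{\mathcal P}=4/h(L)$ be the variance of the parallel design with one baseline period.*

*(i) For every $T\ge3$ and every design, the IT estimator satisfies*

$$
\frac{v_{\mathcal P}}v\ \le\ \frac98\Big(1+\frac{\Gamma^2}{1-\ell}\Big).
$$

*With fixed cluster effects, the right side is $\frac98(1+T\Gamma^2)$.*

*(ii) For fixed $\phi$, the lower and upper limits of $3c\,\gamma_T^{\rm IT}(c)^2$ as $T\to\infty$ are both $1+O(c^{-1/2})$ as $c\to\infty$. Parallel designs with a longer baseline attain this expansion.*

Part (i) says that an IT analysis can be much more precise than a parallel trial only by weighting the exposures unequally. By part (ii), the largest radius is asymptotic to $0.2329\sqrt{3c}\approx0.403\sqrt c$. In this regime, doubling the IT radius takes four times as many clusters.

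## 6 Optimal hybrids

**Theorem 4 (Form of the optimal allocation).** *Let $T\ge3$ and $0<\phi\le\infty$. Fix an attainable variance budget $v_0$. Consider the designs that minimise the worst-case IT bias over $\Theta_M$, $M>0$, subject to $v\le v_0$.*

*(i) Such designs exist. Each has $p_0>0$, and its treated sequences form an interval $\{x_1,\dots,x_2\}$. There are constants $A$ and $B\ge0$ such that*

$$p_x=A+Bx\qquad(x_1<x<x_2).$$

*(ii) Every design whose IT reach satisfies $r\xi\ge2/3$ has $v\ge4/h(\xi)$. Hence, for every integer $x$ with $2/(3r)\le x\le L$, the design $\mathcal P_T^x$ is optimal for the budget $4/h(x)$.*

Larger $x$ means an earlier start, so the interior steps in (i) are front-loaded. By (ii), the exact many-period cost of removing a fraction $z\in[2/3,1)$ of the IT bias is a variance factor of $1/\{3z(1-z)\}$. This factor is $1.5$ at $z=2/3$ and about $3.7$ at $z=0.9$.

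For smaller budgets, the following bound is convenient. Put $k_1=L(L^2-1)/12$ and $k_2=L(L^2-1)(L^2-4)/180$.

**Proposition 2 (Closed-form ceiling).** *Let $\nu>0$ and $P=(1-\ell)(1+\nu/L)$, and suppose that $\nu P>r^2k_1$. In every design, the IT estimator satisfies*

$$
\xi\ \le\ v\left\{\frac{PL^2}4+\frac{9r^2k_2}{4\nu}+\frac{(1-\ell-\nu r)^2}{\nu/k_1-r^2/P}\right\}-\nu .
$$

Together with Proposition 1, this bounds the IT radius at any given variance.

## 7 Illustration

We evaluate the bounds in two of HA's settings: their 24-cluster example, and their redesign of a 12-ward trial of weekend allied-health services. Allocations list the clusters starting in periods $2,\dots,T$, followed by the number wait-listed.

**Numerical result 1.** The table gives IT radii at variance at most that of the balanced wedge. Relative variances are in parentheses.

| Setting | Balanced wedge | Largest in HA's tables | New allocation | Ceiling over all allocations |
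|---|---|---|---|---|
| $T=5$, $\phi=2$, $G=24$ | 0.133 | 0.214 (0.93) | $(5,6,3,0)+10$: 0.299 (0.984) | 0.321 |
| $T=7$, $\phi=13.5$, $G=12$ | 0.124 | 0.159 (1.00) | $(1,2,2,2,2,0)+3$: 0.173 (0.994) | 0.209 |

Both new allocations respect the rollout capacity of the balanced wedge. HA's hybrids were not chosen to maximise the radius. The ceilings use $\nu=4$ and $\nu=15$ in Proposition 2, which give $\xi\le2.376$ and $\xi\le2.188$.

In the first setting, take the percentage shares $(20,25,11,0)+44$. Lemma 1 gives

$$
W=\frac{(22473,\ 13948,\ 6710,\ 760)}{43891},\qquad \frac v{v_{\mathcal W}}=\frac{43750}{43891},
$$

and hence $\kappa^*>0.314$. The ceiling of $0.321$ is thus attained to within about 2%.

## 8 Discussion

### 8.1 Implications for design

How a wait-list is formed matters. In a long trial, thinning every step removes bias at a quadratic cost in variance, while postponing the rollout removes it at a cubic cost. For small reductions, Theorems 1 and 2 show that no calibrated estimator improves on the second option to leading order. For large reductions, the IT analysis becomes costly in every design, which supports HA's advice to plan for an ETI analysis when substantial heterogeneity is plausible.

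### 8.2 Relation to existing work

HA's hybrid theorems concern the family $\mathcal H_T(q)$, and their comparisons of other staggered hybrids are numerical. Girling and Hemming (2016) optimise precision under a constant effect. Lee and Cheung (2024), Xiong et al. (2024), Kenny et al. (2026) and Li et al. (2026) study designs for estimators that account for the time-varying effect, with precision as the criterion. The present results concern the trade-off between bias and variance over all allocations.

Designing against both bias and variance goes back to Box and Draper (1959). For a fixed design, the theory of bias-aware linear estimation is developed by Donoho (1994) and Armstrong and Kolesár (2018).

### 8.3 Limitations

Inequality (1) holds for every $T$, but we prove it sharp only as $T\to\infty$ and then $z\to0$. It is weak when $T\phi$ is small. Theorem 4 concerns $\Theta_M$ and imposes no rollout capacity. For the RMS radius at intermediate budgets, we have bounds rather than the exact optimum. Nonlinear estimators, estimated variance components, unequal cell sizes and decaying correlations are not covered.

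## Appendix: Proofs

Write $\langle y,y'\rangle_r=y^\top(I-rJ)y'$. For a function $f$ on $[0,1]$, write $\operatorname{var}f=\int f^2-(\int f)^2$.

### Proof of Lemma 1

GLS removes the period effects by centring across clusters. Writing covariances in terms of independent copies gives

$$
\frac1v=\tfrac12\mathbb E\|\mathbf 1^{(X)}-\mathbf 1^{(X')}\|_r^2,\qquad
W^\top\theta=\tfrac v2\,\mathbb E\langle\mathbf 1^{(X)}-\mathbf 1^{(X')},\theta^{(X)}-\theta^{(X')}\rangle_r .
$$

For sequences $x>y$ with $d=x-y$, the inner product is $\sum_{e\le d}\theta_e-rd\sum_{y<e\le x}\theta_e$. It equals $h(d)$ for $\theta_e=1$, and $d^2\{1-r(x+y)\}$ for $\theta_e=2e-1$. ∎

### Proof of Proposition 1

The interval $(y,x]$ contains at least $(d-j)_+$ integers greater than $j$. Hence

$$
\sum_{e>j}W_e\ \le\ \frac{\mathbb E[(d-j)_+(1-rd)]}S\ \le\ 1-\frac jL,\qquad 0\le j\le L.\tag{2}
$$

Summation by parts gives

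$$
W^\top\theta-\tau=\sum_{j=1}^{L-1}(\theta_{j+1}-\theta_j)\Big\{\sum_{e>j}W_e-\Big(1-\frac jL\Big)\Big\}.
$$

Every term in braces is nonpositive, so a line of slope $\pm M$ maximises the absolute bias. A line of slope one has RMS spread $\sqrt{(L^2-1)/12}$, which gives the bound on $\Gamma$. ∎

### A continuous-time variance bound

**Lemma 2.** *Let $\vartheta,\mu\in L^2[0,1]$. Let $\theta_e$ be the average of $\vartheta$ over $[(e-1)r,er]$, and put $f_x(t)=\vartheta(x-t)\mathbf 1\{t<x\}$ for $x,t\in[0,1]$. In every design, every invariant linear statistic satisfies*

$$
(W^\top\theta)^2\le\frac vr\,\sup_{0\le x\le1}\operatorname{var}(f_x-\mu).
$$

*Proof.* Averaging the coefficients within each sequence preserves $W$ and does not increase $v$. We may therefore write the statistic as $\sum_xp_xa_x^\top\bar Y_x$, where $\bar Y_x$ is the mean outcome vector of sequence $x$ and $\mathbb Ea_X=0$. Then $v=\mathbb E\,a_X^\top Va_X$. For fixed cluster effects, $a_x\perp\mathbf 1$ and $v=\mathbb E\,a_X^\top a_X$. In both cases, the Cauchy–Schwarz inequality gives

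$$
(W^\top\theta)^2=\big\{\mathbb E\,a_X^\top(\theta^{(X)}-\mathbb E\theta^{(X)})\big\}^2\le\tfrac v2\,\mathbb E\|\theta^{(X)}-\theta^{(X')}\|_r^2 .
$$

The $k$th coordinate of $\theta^{(x)}$, counted from the end, is the average of $f_{rx}$ over $[(k-1)r,kr]$. Also $f_{rx}$ vanishes beyond $rL$. Jensen's inequality therefore gives

$$r\|\theta^{(x)}-\theta^{(y)}\|_r^2\le\operatorname{var}(f_{rx}-f_{ry}).$$

Finally, $\frac12\mathbb E\operatorname{var}(f_{rX}-f_{rX'})\le\mathbb E\operatorname{var}(f_{rX}-\mu)$. ∎

### Proof of Theorem 1

(i) Take $\vartheta(s)=1+bs$ with $b\ge0$, so that $W^\top\theta=1+br\xi/2$. Define

$$
n(x)=\operatorname{var}f_x=x+(b-1)x^2+\Big(\frac{b^2}3-b\Big)x^3-\frac{b^2}4x^4,
$$

$$
A_\mu(x)=\int_0^x\{1+b(x-t)\}\mu(t)\,dt .
$$

If $\int\mu=0$, then $\operatorname{var}(f_x-\mu)=n(x)-2A_\mu(x)+\int\mu^2$. If also $2A_\mu\ge n$ on $[0,1]$, Lemma 2 yields

$$
v\ge12r\,\frac{(1+bz/2)^2}B,\qquad B=12\int\mu^2 .\tag{3}
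$$

The choice $b=0$, $\mu(t)=\frac12-t$ has $2A_\mu=n$ and $B=1$. It gives $v\ge12r$ whatever the reach. For $z>0$ we use two further choices.

*The range $0.55\le z\le1$.* Take $b=1$ and $\mu(t)=0.61(1-2t)$, so that $B=1.4884$. Then

$$2A_\mu(x)-n(x)=x\,(0.22-0.61x+0.26x^2+0.25x^3).$$

The tangent bound $x^3\ge1.08x-0.432$ shows that the bracket is at least $0.112-0.34x+0.26x^2$. This quadratic has negative discriminant, so (3) applies. The function $(1+z/2)^2-1.4884(1+z^3/2)$ is concave on $[0.55,1]$ and exceeds $0.01$ at both ends. This proves (1) on this range.

*The range $0<z\le0.55$.* Put

$$
b=\tfrac32z^2<\tfrac12,\quad s=\tfrac z2,\quad j=b-\tfrac{b^2}4,\quad k=1+\tfrac b2-\tfrac{b^2}4,\quad D=b-b^2,
$$

and define

$$
\mu_0(t)=\tfrac12-\big(1-\tfrac b2\big)t-jt^2,\qquad w(t)=(t-1+s)_+,\qquad \mu=\mu_0+\frac D{6s^2}\,w .
$$

Integration gives $2A_{\mu_0}(x)-n(x)=b^2(2+b)x^4/24$, $\int\mu_0=-D/12$ and $\int w=s^2/2$. Thus $\int\mu=0$. Since $\mu\ge\mu_0$, we also have $2A_\mu\ge n$.

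To compute $B$, write $\mu_0=\text{constant}-k(t-\frac12)-j(t^2-t+\frac16)$. The two polynomials are orthogonal, with squared norms $1/12$ and $1/180$. Moreover,

$$
\int(t-\tfrac12)w=\frac{s^2}4-\frac{s^3}6,\quad
\int(t^2-t+\tfrac16)w=\frac{s^2(1-s)^2}{12},\quad
\operatorname{var}w=\frac{s^3}3-\frac{s^4}4 .
$$

It follows that

$$
B=k(k-D)+\frac{j^2}{15}-\frac{D^2}{12}-\frac{Dj(1-s)^2}3+\frac{2kDs}3+\frac{D^2}{9s}.
$$

The last two terms sum to

$$
\frac{z^3}2\Big(2-\frac{5b}2+\frac{b^2}4+\frac{b^3}4\Big)\le\frac{z^3}2(2-2.3b)=z^3-\frac{23}{30}b^2z .
$$

For the other terms, use

$$
k(k-D)=1+\frac{b^2}4+\frac{b^3}2-\frac{3b^4}{16},\qquad j^2\le b^2,\qquad Dj(1-s)^2\ge b^2\Big(1-\frac{5b}4\Big)(1-z).
$$

These give

$$
\begin{aligned}
\frac{B-1-z^3}{b^2}&\le-\frac1{10}-\frac{13z}{30}+\frac{13b}{12}-\frac{5bz}{12}-\frac{13b^2}{48}\\
&\le-\frac{17}{300}-\frac{13z}{30}+\frac{13z^2}{10}-\frac{5z^3}8,
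\end{aligned}
$$

where the second step uses $b^2\ge0.8b-0.16$. The last cubic is convex on $[0,0.55]$ and is below $-0.005$ at both ends. Hence $B\le1+z^3$. Inequality (1) now follows from (3), because

$$(1+\tfrac34z^3)^2\ge(1+z^3)(1+\tfrac12z^3).$$

For the last assertion of (i), the bias under a line of slope $M$ has size $M|L-\xi|/2$. The assumed bound therefore implies $\xi\ge\zeta L$.

(ii) Let $b=1-q$. The law of $rX$ converges to an atom of mass $q$ at zero plus Lebesgue measure on $[0,b]$. Its first three moments are $b^2/2$, $b^3/3$ and $b^4/4$, and its mean absolute difference is $b^2-2b^3/3$. Therefore

$$
rS\to\frac{b^2(1+2q+3q^2)}6,\qquad r^2C\to\frac{b^3q(1+q)}3 .
$$

Lemma 1 gives the stated limits. As $q\to0$, the limit of $v/(12r)-1$ is asymptotic to $4q^3$, and that of $r\xi$ is asymptotic to $2q$. ∎

### Proof of Theorem 2

*Construction.* Take $q=(\varepsilon/4)^{1/3}$. For small $\varepsilon$ we have $(1-4q^3+3q^4)^{-1}<1+\varepsilon$, so $\mathcal D_T(q)$ meets the budget for large $T$. By Lemma 1, as $e/L\to s\in(0,1)$,

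$$SW_e\to N_q(s)=(1-q-s)_+(1+q^2-2s).$$

The quantities $SW_e$ are bounded, and $\int N_q^2=\frac2{15}-\frac q3+O(q^2)$. Hence

$$
1+\Gamma^2\to\frac{36\int N_q^2}{(1-4q^3+3q^4)^2}=\frac{24}5-12q+O(q^2).
$$

*Lower bound.* Take $\vartheta(s)=6(1-s)(1-2s)$, for which $\int\vartheta^2=24/5$, and define $\theta$ as in Lemma 2. Expanding $\sum_e(LW_e-\theta_e)^2\ge0$ gives

$$
1+\Gamma^2\ge2W^\top\theta-\frac{24}5-o(1).\tag{4}
$$

We first reduce to the IT estimator in the same design. It has minimum variance among calibrated estimators, so the difference between the two estimators has scaled variance $v-v_{\rm IT}$. By Theorem 1, this is at most $12r\varepsilon'$, where

$$\varepsilon'=(1+\varepsilon)\frac{v_{\mathcal W}}{12r}-1\to\varepsilon .$$

Lemma 2, applied to the difference with $\mu=0$, gives $(W-W^{\rm IT})^\top\theta=O(\sqrt{\varepsilon'})$.

Next, let $Z=rX$ and write its survival function on $[0,1]$ as

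$$H(s)=1-s-n-g(s),\qquad n\in\mathbb R,\quad\int g=0 .$$

We have $\mathbb E|Z-Z'|=2\int H(1-H)$, $\mathbb EZ=\int H$ and $\mathbb EZ^2=2\int sH$. Substitution gives $rS=\frac16-2\|g\|_2^2$, so the budget implies $12\|g\|_2^2\le\varepsilon'$.

If $n>0$, the condition $H\ge0$ forces $g(s)\le1-s-n$. If $n<0$, the condition $H\le1$ forces $g(s)\ge|n|-s$. In either case $\|g\|_2^2\ge|n|^3/3$, and so

$$|n|\le(\varepsilon'/4)^{1/3}.\tag{5}$$

Let $\Psi(x)=\int_0^x\vartheta=6x-9x^2+4x^3$, and put

$$K(x,y)=\Psi(|x-y|)-(x-y)\{\Psi(x)-\Psi(y)\}.$$

Lemma 1 gives $(W^{\rm IT})^\top\theta=Q/(rS)$, where $Q=\mathbb EK(Z,Z')$.

The functional $Q$ is a continuous quadratic polynomial in $H\in L^2$. Indeed, the term $6|x-y|$ contributes $12\int H(1-H)$. The remainder $K_0$ of the kernel is twice continuously differentiable and contributes

$$2\int\partial_1K_0(s,0)H(s)\,ds+\iint\partial_1\partial_2K_0(s,t)H(s)H(t)\,ds\,dt .$$

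At $H(s)=1-s$ we have $Q=4/5$. Subtracting $n$ from $H$ adds the signed measure $n(\delta_0-\delta_1)$ to the uniform law. The derivative of $Q$ in $n$ is therefore

$$2\int\{K(0,y)-K(1,y)\}\,dy=2\Big(\frac9{20}-\frac{19}{20}\Big)=-1 .$$

Thus $Q=\frac45-n+O(n^2+\|g\|_2)$, and $W^\top\theta=\frac{24}5-6n+O(\sqrt{\varepsilon'})$ with absolute constants. Combining this with (4) and (5) completes the proof. ∎

### Proof of Theorem 3

(i) Let $\tilde{\mathbb E}$ denote expectation after weighting the law of $d$ by $h(d)/S$. Put $\tilde W_e=\tilde{\mathbb E}[\mathbf 1\{e\le d\}/d]$. This vector is non-increasing and sums to one. By (2), its tail sums are at least those of $W$. Summation by parts gives $(W-\tilde W)^\top\tilde W\ge0$, and hence $\|W\|^2\ge\|\tilde W\|^2$.

Let $Y=1/d-r>0$ under the weighted law, and let $Y'$ be an independent copy. Then

$$
\frac{1+\Gamma^2}L=\|W\|^2\ge\|\tilde W\|^2=r+\tilde{\mathbb E}\min(Y,Y'),\qquad
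\tilde{\mathbb E}\frac1Y=\frac{\mathbb Ed^2}S .
$$

Let $F$ be the survival function of $Y$. For $a>0$, put $\psi(y)=\min(1,a^2/y^2)$. Then $\int_0^\infty\psi^2=4a/3$ and $\int_0^y\psi\ge2a-a^2/y$. It follows that

$$
\tilde{\mathbb E}\min(Y,Y')=\int_0^\infty F^2\ge2\int_0^\infty F\psi-\frac{4a}3\ge\frac{8a}3-2a^2\,\tilde{\mathbb E}\frac1Y .
$$

Maximising over $a$ gives

$$
\frac{1-\ell+\Gamma^2}L\ge\frac{8S}{9\,\mathbb Ed^2}.\tag{6}
$$

Part (i) follows from $\mathbb Ed^2=2\operatorname{Var}X\le L^2/2$ and $v_{\mathcal P}/v=2S/\{L(1-\ell)\}$.

(ii) The design $\mathcal P_T^x$ with $x/L\to1-k$ has $v_{\mathcal W}/v\to3k(1-k)$ and $\Gamma^2\to k/(1-k)$. This gives the upper bound $1+O(1/c)$.

For the lower bound, fix a large $c$ and let $T\to\infty$. A feasible design has $S/L\ge1/(6c)-o(1)$. We may assume $\Gamma^2\le1/(3c)$, since otherwise there is nothing to prove. Then (6) gives $\mathbb Ed^2/L^2\ge4/9-o(1)$.

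Split the sequences into two groups according to whether $x>L/2$, and put $\pi=\Pr(X>L/2)$. Let $\Delta=\mathbb E[d\,\mathbf 1\{\text{same group}\}]$. Lemma 1 gives

$$(L-\xi)S=\mathbb E\big[(L-d)h(d)+2r\min(X,X')d^2\big]\ge L\Delta/4 .$$

By Proposition 1, $\Delta\le3\Gamma S$. Also $\mathbb Ed^2\le2\pi(1-\pi)L^2+L\Delta/2$ and $S\le L$. Hence $1/4\le\pi\le3/4$ when $c$ and $T$ are large.

Let $\bar d$ be the mean of $d$ given opposite groups, and put $k=1-r\bar d$. Concavity of $h$ gives

$$S\le Lk/2+3\Gamma S.\tag{7}$$

The mean absolute differences within the two groups sum to at most $16\Delta$. This sum bounds the conditional mean of $|d-\bar d|$ given opposite groups, an event of probability at most $1/2$. Therefore

$$\mathbb E(d-\bar d)_+\le9\Delta\le27\Gamma S .$$

Put $j=\lceil\bar d\rceil$ and $u=1-j/L$. By (2), $\sum_{e>j}W_e\le27\Gamma k$. The Cauchy–Schwarz inequality gives

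$$u-\sum_{e>j}W_e\le\Gamma\sqrt u\le\frac{\Gamma^2+u}2 .$$

Since $k\le u+o(1)$, we obtain $k(1-54\Gamma)\le\Gamma^2+o(1)$. With (7), this yields

$$3c\,\Gamma^2\ge(1-3\Gamma)(1-54\Gamma)-o(1)\ge1-\frac{57}{\sqrt{3c}}-o(1).\qquad∎$$

### Proof of Theorem 4

Write $H_e=\Pr(X\ge e)$, $m=\mathbb EX$ and $m_i=\mathbb EX^i$. Then

$$
\frac S2=m-\sum_eH_e^2-r(m_2-m^2),\qquad \frac C2=m_2-m^2-r(m_3-mm_2).\tag{8}
$$

On the set $\Pi_m$ of probability vectors with mean $m$, the function $C$ is affine and $S$ is strictly concave.

(i) By Proposition 1, we maximise $C/S$ on the compact set $\{S\ge2/v_0\}$, so an optimum exists. Let $p$ be optimal, with values $S_1$, $C_1$, $\xi$ and mean $m$. If $p_0=0$, replacing $X$ by $X-1$ preserves $S$ and raises $C$ by $2r\,\mathbb Ed^2$. Hence $p_0>0$.

*Step 1: stationary points with nonnegative multipliers.* Let $\alpha,\beta\ge0$, not both zero. Suppose that a design with mean $m$ satisfies the first-order conditions for maximising $\alpha S+\beta C$, either on $\Pi_m$ or on the whole simplex. Consider

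$$U(x)=\mathbb E\big[\alpha h(|x-X|)+\beta(x-X)^2\{1-r(x+X)\}\big].$$

After subtraction of an affine function, $U$ is nonpositive on $\{0,\dots,L\}$ and zero on the support. For $1\le x<L$, its second difference is

$$2\alpha p_x-\lambda(x),\qquad\lambda(x)=2\alpha r+\beta(6rx-2-2rm).$$

At a support point $y$ with $1\le y<L$, the second difference is nonpositive, so $\lambda(y)\ge0$. The function $\lambda$ is either strictly increasing or a positive constant. Hence $\lambda(x)>0$ for all $x>y$.

If a gap separated $y$ from the next support point, the adjusted $U$ would be strictly concave across the gap and so positive inside it. The treated support is therefore an interval. At its interior points the second difference vanishes, so $2\alpha p_x=\lambda(x)>0$. This is the asserted form.

*Step 2: two cases.* Let $\Omega$ be the subset of the simplex on which $C>C_1$. Optimality implies that $S\ne S_1$ on $\Omega$. The set $\Omega\cap\Pi_m$ is convex, so $S-S_1$ has constant sign on it.

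Suppose that this set is empty or that $S<S_1$ on it. Then $p$ solves the convex problem of maximising $C$ on $\Pi_m\cap\{S\ge S_1\}$. Either $p$ maximises $S$ on $\Pi_m$, or Slater's condition holds and $p$ maximises $\alpha S+C$ there for some $\alpha\ge0$. Step 1 applies in both cases.

From now on, assume that $\Omega\cap\Pi_m$ is nonempty and that $S>S_1$ on it.

*Step 3: at most three sequences.* If $p$ had four support points, a nonzero perturbation on them would preserve the total mass, the mean and $C$. By strict concavity, one of its two signs gives a design with $S<S_1$. The segment from that design to a point of $\Omega\cap\Pi_m$ then contains a point of $\Omega$ with $S=S_1$, which is impossible.

It remains to exclude a support $\{0,y,x\}$ with $1\le y\le x-2$. Assume such a support. Then $\xi<x$, because $C\le\mathbb E[d\,h(d)]<xS$.

*Step 4: a lower bound on $x$.* Take the component of $\Omega$ that contains $\Omega\cap\Pi_m$. On it $S>S_1$. Maximising $C$ over its closure gives a point $p^\circ$ of the component that is a local maximiser of $C$ on the simplex. By Step 1 with $\alpha=0$ and $\beta=1$, the treated support of $p^\circ$ is an interval.

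The corresponding function $U^\circ(k)$ is a cubic with leading terms $-rk^3+(1+rm^\circ)k^2$, where $m^\circ$ is the mean of $p^\circ$. Suppose that the support contains $j\ge1$ and $j+1$. Then

$$U^\circ(k)-U^\circ(j)=-r(k-j)(k-j-1)(k-w),$$

and $U^\circ(0)\le U^\circ(j)$ forces $w\le0$. Comparing coefficients of $k^2$ gives $r(2j+1)>1$. But then $C$ is strictly convex under transfers between $j$ and $j+1$, which contradicts local maximality.

So $p^\circ$ is supported on $\{0,x^\circ\}$ for some $x^\circ$. Its two shares are equal and its reach is $x^\circ$. Optimality of $p$ gives $x^\circ\le\xi<x\le L$. The condition $U^\circ(x^\circ+1)\le U^\circ(x^\circ)$ simplifies to $r(3x^\circ+2)\ge2$. Since $x^\circ\le x-1$,

$$\frac1r\le\frac{3x-1}2,\qquad\text{and in particular}\quad rx>\frac23 .\tag{9}$$

*Step 5: no gap.* The design $p$ maximises $C-\xi S$ subject to $S\ge S_1$. By concavity, $S$ has a positive derivative from $p$ towards $\Omega\cap\Pi_m$, so a Lagrange multiplier exists. Thus $p$ satisfies the first-order conditions for $C-aS$ on the simplex, for some $a\le\xi<x$. Step 1 excludes $a\le0$, so $0<a<x$.

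Put

$$K_{ij}=(i-j)^2\{1-r(i+j)\}-a\,h(|i-j|),\qquad U(k)=\sum_jp_jK_{kj}.$$

Let $U_*$ be the maximum of $U$ on $\{0,\dots,L\}$, which is attained at $0$, $y$ and $x$. On $[y,x]$ we can write

$$U(k)-U_*=-r(k-y)(k-x)(k-w).$$

The condition at $k=x-1$ gives $w\ge x-1$. Comparing coefficients of $k^2$, and evaluating the continuation of this cubic at zero, gives

$$x+y+w=\frac1r+a+m,\qquad rxw=2ap_y .\tag{10}$$

The equations $U(0)=U(y)=U(x)=U_*$ imply

$$2K_{ij}p_ip_j=U_*(1-2p_k)\qquad\text{whenever }\{i,j,k\}=\{0,y,x\}.\tag{11}$$

Since $K_{0x}=h(x)(x-a)>0$ and $U_*=(\xi-a)S_1\ge0$, we get $U_*>0$ and $p_y<1/2$. Then (10) gives $a>rxw$. Substituting for $w$ turns this into $rx(y-m)>(x-a)(1-rx)$, so $y>m$.

Suppose that $y<a$. Then $K_{0y}<0$, so $p_x>1/2$ by (11). Hence $p_0<1/2$ and $K_{yx}>0$, which requires $r(x+y)<1$. But $y>m>x/2$, contradicting (9).

Suppose instead that $y\ge a$. Then $y>rxw>(x-1)/2$, so $r(x+y)>1$ by (9). Hence $K_{yx}<0$, and $p_0>1/2$ by (11). Since $w>y\ge a$, equation (10) gives $p_y>rx/2>1/3$. Therefore

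$$m=x(1-p_0)-(x-y)p_y<\frac x2-\frac23 .$$

Now (10) gives $1/r\ge2x-1-m>3x/2-1/3$, again contradicting (9). This proves (i).

(ii) Put $w=\mathbb E[d^2(X+X')]/\mathbb Ed^2$. Then $C=(1-rw)\mathbb Ed^2$, and $\xi>0$ implies $rw<1$. The Cauchy–Schwarz inequality and $d\le X+X'$ give

$$(\mathbb Ed^2)^2\le\mathbb Ed\;\mathbb Ed^3\le w\,\mathbb Ed\;\mathbb Ed^2 .$$

Hence $S\ge C/w$, that is, $\xi\le w$. Since $mm_3\ge m_2^2$,

$$w=\frac{m_3-mm_2}{m_2-m^2}\ge\frac{m_2}m\ge2\sqrt{\operatorname{Var}X},$$

so $\mathbb Ed^2\le w^2/2$. The function $t^2(1-rt)$ decreases for $t\ge2/(3r)$. Therefore

$$\xi S=C\le\tfrac12w^2(1-rw)\le\tfrac12\xi^2(1-r\xi),$$

which is $v\ge4/h(\xi)$. Since $h$ is strictly decreasing on this range, a reach greater than $x$ requires a variance greater than $4/h(x)$. ∎

### Proof of Proposition 2

Put $t_e=e-T/2$ and $q_e=t_e^2-(L^2-1)/12$. The vectors $\mathbf 1$, $t$ and $q$ are orthogonal, with squared norms $L$, $k_1$ and $k_2$. Let

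$$\sigma_1=\sum_et_eH_e,\qquad\sigma_2=\sum_eq_eH_e,\qquad y=m-L/2 .$$

Then $m_2=Lm+2\sigma_1$ and $m_3=L^2m+3L\sigma_1+3\sigma_2$. Bessel's inequality gives

$$\sum_eH_e^2\ge\frac{m^2}L+\frac{\sigma_1^2}{k_1}+\frac{\sigma_2^2}{k_2},$$

where all terms in $\sigma_2$ are omitted if $L=2$. Substituting into (8),

$$
\frac{\nu+\xi}v=\frac{\nu S+C}2\le P\Big(\frac{L^2}4-y^2\Big)+2\sigma_1(1-\ell-\nu r+ry)-\frac{\nu\sigma_1^2}{k_1}-3r\sigma_2-\frac{\nu\sigma_2^2}{k_2}.
$$

Maximising the right side over $\sigma_2$, then $y$, then $\sigma_1$ gives the expression in braces. The last maximum is finite because $\nu P>r^2k_1$. ∎
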